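# Cluster sizes, uncertainty and reconstruction of realistic pictures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the sizes of black and white percolation clusters reveal about a noisy grayscale image. The sizes are recorded for every pixel and every threshold, and all positions are erased. The answer depends on the lattice. With four neighbours per pixel, the sizes asymptotically determine any continuous picture up to a symmetry of the screen, under unknown symmetric noise of unknown level. With six neighbours, they detect objects at the minimax rate, and with the exact minimax constant when the signal to noise ratio $\rho$ is fixed. With eight neighbours, or with one colour on any of these lattices, every test loses a power of $\rho$. On an $N\times N$ triangular lattice, one colour requires an object of area $\rho^{-77/36+o(1)}\log N$, while two colours require $4\rho^{-2}\log N$.

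## 1. Introduction

A cheap way to look for an object in a noisy image is to threshold the image and measure the connected clusters that remain. This needs no model of the object's boundary. Langovoy and Wittich (2011a) used percolation theory to analyse the largest black cluster. In Langovoy and Wittich (2011b) they turned to grayscale objects, used both colours and many thresholds, and stated an uncertainty relation for their calibration of the test. They aimed to detect every object that cluster sizes can reveal in principle. Which objects these are was left open.

Arias-Castro and Grimmett (2013) studied the largest cluster and the upper level set scan of Patil and Taillie (2003), and found both suboptimal for detecting squares. Their results concern particular statistics. They do not say whether the loss is inherent in cluster sizes.

In this paper we allow every procedure based on cluster sizes. One might expect these data to contain little geometry. Indeed, for a noiseless picture in the continuum, they are unchanged by any area-preserving homeomorphism. We show that on the square lattice the noise removes this ambiguity, and **the cluster sizes determine the picture**. On the eight-neighbour lattice, in contrast, they locate pixels no better than a guess.

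We also determine the consequences for detection. Let $K(\rho)\log N$ be the least area of a square of intensity $\rho$ that can be detected in standard Gaussian noise. Let $\theta$ be the percolation probability. For small $\rho$ we obtain the following values, of which only the first is classical.

| Data | $K(\rho)$ |
|---|---|
| The whole picture | $4\rho^{-2}$ |
| Both colours, 6 neighbours | $4\rho^{-2}$ |
| Both colours, 4 neighbours | of order $\rho^{-2}$ |
| Both colours, 8 neighbours; or one colour, any of the three lattices | between $c\rho^{-2}/\theta(p_c+2\rho)$ and $C\rho^{-2}/\theta(p_c+\rho/C)$ |

Among these lattices, cluster sizes thus attain the optimal order exactly when both colours are used and $p_c\ge1/2$.

Several ideas come from earlier work. On a triangulation, the two cluster trees determine the contour tree (Carr, Snoeyink and Axen, 2003). Its image-processing counterpart, the tree of shapes (Monasse and Guichard, 2000), has been used for detection; see Xu, Géraud and Najman (2012). Our sharp test borrows the stability criterion of Matas et al. (2004). Recovering geometry from graph distances is the idea of Tenenbaum, de Silva and Langford (2000), and our distance estimates follow the methods of Antal and Pisztora (1996) and Garet and Marchand (2004). The lower bound uses ponds from invasion percolation (van den Berg, Járai and Vágvölgyi, 2007) and exchanges of pieces as in shotgun assembly (Mossel and Ross, 2019).

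Section 2 collects facts about percolation, and Section 3 defines the data and the detection problem. Section 4 proves reconstruction. Section 5 proves the uncertainty principle, and Section 6 constructs the matching tests. Two technical proofs are in Sections 7 and 8 of the Appendix.

## 2. Percolation theory

We use three graphs on $\mathbb Z^2$. In $\mathcal G_4$, the neighbours of $s$ are $s\pm(1,0)$ and $s\pm(0,1)$. The triangular lattice $\mathcal G_6$ adds $s\pm(1,1)$, and $\mathcal G_8$ adds all four diagonal neighbours. We speak accordingly of 4-paths, 8-circuits, and so on. We write $|x|$ for the maximum norm and $B_r(x)$ for its balls. Positive constants $c,C$ may change from line to line.

For site percolation, $\theta(p)$ is the probability that the origin lies in an infinite cluster, and $p_c$ is the critical probability. The following facts are standard; see Kesten (1982) and Grimmett (1999).

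- **(P1)** $p_c(\mathcal G_4)>1/2$ (Higuchi, 1982), $p_c(\mathcal G_6)=1/2$, and $p_c(\mathcal G_8)=1-p_c(\mathcal G_4)$.
- **(P2)** For $p<p_c$, the size of the cluster of a site has an exponential tail.
- **(P3)** For $p>p_c$, a rectangle of width $m$ and length $n$ is crossed lengthwise with probability at least $1-Cne^{-cm}$. The largest cluster of a square of side $\ell$ has $(\theta(p)+o(1))\ell^2$ sites, in probability.
- **(P4)** On $\mathcal G_6$ at $p=1/2$, the annulus $B_{2r}\setminus B_r$ contains a surrounding open circuit with probability at least $c$.
- **(P5)** $\theta(p_c+u)\le Cu^c$. On $\mathcal G_6$, $\theta(p_c+u)=u^{5/36+o(1)}$ (Smirnov and Werner, 2001).
- **(P6)** The neighbours of a finite 8-connected set contain a 4-circuit surrounding it. An 8-path that passes through a 4-circuit meets it. An 8-path that passes through an 8-circuit meets it or is adjacent to it.

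**Lemma 1.** *Let sites of $\mathbb Z^2$ be good or bad, independently for any collection of sites more than $10$ apart. For every $\eta>0$ there is $\delta>0$ with the following property. If each site is bad with probability at most $\delta$, then with probability at least $1-e^{-n}$ every 8-connected set $A\ni0$ with $|A|\ge n$ has fewer than $\eta|A|$ bad sites.*

**Proof.** There are at most $C^k$ such sets of size $k$, each with $2^k$ subsets. Any $\eta k$ sites are all bad with probability at most $\delta^{\eta k/121}$. Sum over $k\ge n$. ∎

## 3. Cluster sizes, consistency and known rates

The screen is $\Lambda=\{1,\dots,N\}^2$, and the noisy picture is
$$Y(s)=f(s/N)+\sigma\varepsilon(s).$$
Here $\sigma>0$, and the $\varepsilon(s)$ are independent with a common symmetric distribution without atoms. The values of $Y$ are almost surely distinct. A *black cluster* is a component of $\{Y\ge t\}$, and a *white cluster* is a component of $\{Y\le t\}$. All real thresholds $t$ are allowed.

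**Definition 1 (The records).** Let $n_s(t)$ be the size of the black cluster containing $s$ at threshold $t$, with $n_s(t)=0$ if $Y(s)<t$. The *black record* is the unordered list of the $N^2$ functions $n_s$. The *white record* is defined in the same way.

The largest jump point of $n_s$ is $Y(s)$, so we may name pixels by their values. If $Y(s)\ge t$, the smallest jump point in $[t,\infty)$ is the least value in the cluster of $s$, which identifies that cluster. A record is therefore equivalent to knowing which values lie together in a cluster at each threshold.

**Definition 2 (The detection problem).** Let the noise be standard Gaussian. We test $\mathbf H_0:Y=\varepsilon$ against $\mathbf H_1:Y=\rho\mathbf 1_Q+\varepsilon$, where $Q\subset\Lambda$ is an unknown square of side $\ell$. The laws are $P_0$ and $P_Q$. A test is *consistent* if its type I error $\alpha(N)$ and its largest type II error $\beta(N)$ tend to zero.

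For fixed $\rho>0$ and a given kind of data, $K(\rho)$ is the infimum of the $K$ for which a consistent test exists when $\ell=\lceil\sqrt{K\log N}\rceil$.

If the whole picture is observed, the detection boundary is $\rho^2\ell^2=4\log(N/\ell)$ to first order (Arias-Castro, Donoho and Huo, 2005). Hence $K(\rho)\ge4\rho^{-2}$ for all the data considered here.

## 4. Realistic pictures

In this section the lattice is $\mathcal G_4$, both records are observed, and $f:[0,1]^2\to\mathbb R$ is continuous. We know neither $f$, nor $\sigma$, nor the noise distribution function $F$.

**Definition 3 (Links).** Two pixels are *linked* if they lie in a common black or white cluster with at most $M$ pixels. Let $d$ be the distance in the graph of links, and let $\mathcal K$ be its largest component.

The records determine this graph, and $|x-y|\le M\,d(x,y)$. The first step is to show that links percolate. This is where $p_c>1/2$ is used.

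Put $U=F(\varepsilon)$ and let $1/2<q<p_c$. Call a lattice edge *firm* if its ends lie in a common cluster of $\{U\le q\}$ or of $\{U\ge1-q\}$ with at most $M$ sites.

**Lemma 2.** *For some $q\in(1/2,p_c)$, the probability that firm edges cross a $3M\times M$ rectangle lengthwise tends to one as $M\to\infty$.*

**Proof.** Call a site low if $U<1-q$, high if $U>q$, and middle otherwise. Call an edge passable unless it joins a low site to a high site. The ends of a passable edge share a cluster of one of the two sets above. Both sets are subcritical, so by (P2) all passable edges of the rectangle are firm with probability tending to one.

We show that the middle sites act as an enhancement, in the sense of Aizenman and Grimmett (1991). Begin by accepting all sites on one short side, without looking at their types. Repeatedly take an accepted, unprocessed site $x$ and reveal its type. For each untested neighbour $y$ in the rectangle, reveal only whether $xy$ is passable.

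Given the past, the unrevealed types remain independent. An accepted, unprocessed site is middle with probability at least $2q-1$. If $x$ is middle, all its tests succeed. Otherwise they succeed independently with probability $q$. Any nontrivial increasing event $A$ of these at most four tests therefore has conditional probability at least
$$P_q(A)+(2q-1)(1-q)^4\ \ge\ P_p(A),\qquad p=q+\tfrac14(2q-1)(1-q)^4 ,$$
where $P_q$ and $P_p$ are product measures.

By Strassen's theorem, extra randomness lets us accept a subset of the successful neighbours whose indicators are independent Bernoulli$(p)$. The accepted set is then distributed as the cluster of the short side in site percolation with parameter $p$. Each of its sites is joined to that side by passable edges. For $q$ close to $p_c$ we have $p>p_c$, and (P3) applies. ∎

We fix this $q$ and a large absolute constant $M$, specified in Section 7.

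**Proposition 1.** *There is a norm $\mu$ on $\mathbb R^2$, independent of $f$, $\sigma$ and $F$, with the following property. Let $b(u)$ be the $\mu$-distance from $u$ to the boundary of $[0,1]^2$. Then, in probability and uniformly over $x,y\in\mathcal K$,*
$$\min\{\mu(x-y),Nb(x/N)\}-o(N)\le d(x,y)\le\mu(x-y)+o(N).$$
*Moreover, $N^{-2}\sum_{s\in\mathcal K}\delta_{(s/N,\varepsilon(s))}$ converges weakly in probability to $\mathrm{Leb}\otimes\nu$, where $\nu$ is a nonzero symmetric measure.*

**Proof.** See Section 7. ∎

**Definition 4 (Charts).** A *chart of error $\eta$* is a map $z:\mathcal K\to\Lambda/N$ whose image is $\eta$-dense in $[0,1]^2$ and which satisfies, for all $x,y$,
$$|z(x)-z(y)|\le M\,d(x,y)/N+\eta,$$
$$\min\{\mu(z(x)-z(y)),\,b(z(x))\}-\eta\le d(x,y)/N\le\mu(z(x)-z(y))+\eta .$$

Let $\hat z$ be a chart of least error. For $h>0$, let $\hat f_h(u)$ be the root $a$ of
$$\sum_{s\in\mathcal K:\ |\hat z(s)-u|\le h}\arctan(Y(s)-a)=0,$$
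or zero if the sum is empty. Both $\hat z$ and $\hat f_h$ are computed from the records alone.

**Theorem 1 (Reconstruction).** *The set $\mathcal K$ contains a positive limiting fraction of the pixels. There are random symmetries $g_N$ of the unit square such that*
$$\max_{s\in\mathcal K}|\hat z(s)-g_N(s/N)|\to0\quad\text{in probability}.$$
*If $\omega_f$ is the modulus of continuity of $f$, then for every $h>0$,*
$$\|\hat f_h\circ g_N-f\|_\infty\le\omega_f(2h)+o_P(1).$$
*In particular, if $h\to0$ slowly enough, the picture is recovered uniformly up to a symmetry.*

**Proof.** The first claim follows from Proposition 1. That proposition also shows that $s\mapsto s/N$ is a chart of error $o_P(1)$. Hence so is $\hat z$.

Consider any sequence of pairs of charts $z,z'$ whose errors tend to zero. Along a subsequence, the sets $\{(z(s),z'(s)):s\in\mathcal K\}$ converge in the Hausdorff metric. Both projections of the limit are onto $[0,1]^2$. Any two of its points $(u,v)$ and $(u',v')$ satisfy
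$$|v-v'|\le M\mu(u-u'),\qquad \min\{\mu(v-v'),b(v)\}\le\mu(u-u'),$$
and the same inequalities with the coordinates exchanged.

By the first inequality, the limit is the graph of a homeomorphism $g$ of the square, which necessarily preserves the interior. By the second, $g$ is a $\mu$-isometry near each interior point. An isometry from a connected open subset of a normed space onto another is the restriction of an affine map (Mankiewicz, 1972). So $g$ is affine, and is one of the eight symmetries. This proves the claim about $\hat z$.

For every $t>0$, symmetry gives $\int\arctan(\sigma e+t)\,d\nu(e)>0$. With probability tending to one, each pixel in the sum defining $\hat f_h(g_Nu)$ satisfies $|s/N-u|\le2h$. By Proposition 1, with probability tending to one that sum is positive at $a=f(u)-\omega_f(2h)-t$, simultaneously for all $u$. In the same way it is negative at $a=f(u)+\omega_f(2h)+t$. The root lies between these points. ∎

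## 5. Uncertainty

In this section the data are either **both records on $\mathcal G_8$**, or **the black record on any of the three lattices**. We show that most pixel values can then be moved across the screen without changing the data.

Fix $0<\zeta\le\zeta_0$, where $\zeta_0$ is a small absolute constant, and put $\vartheta=\theta(p_c+2\zeta)$. Assume that $0\le\rho\le\zeta$ and $\ell\le N^{1/3}$. We consider squares $Q$ in the central half of the screen and extend the noise to $\mathbb Z^2$. The constant $C$ below is absolute, while $O(1)$ and $o(1)$ may depend on $\zeta$.

**Lemma 3.** *There is a tiling by square blocks of fixed size and a statistic $Z$ with the following properties, uniformly in $\rho$ and $Q$.*

1. *$Z$ designates some blocks as exchangeable and gives each a class from a finite list. The class specifies the free pixels of the block, whose values form its content. $Z$ contains all other values.*
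2. *Given $Z$, the contents are independent. Each has its Gaussian product law conditioned on a set of positive measure that depends only on the class.*
3. *With probability tending to one, every class has at least $c_\zeta N^2$ blocks. Under $P_0$, these are asymptotically equidistributed over the screen.*
4. *On a $Z$-measurable event of probability tending to one, the data are a function of $Z$ and of the unordered list of contents in each class.*
5. *The relative entropy of $Z$ under $P_Q$ with respect to $P_0$ is at most $C\vartheta\rho^2\ell^2+O(1)$. Under $P_0$, the expected number of pixels of the screen outside the contents is at most $(C\vartheta+o(1))N^2$.*

**Proof.** See Section 8. ∎

**Theorem 2 (Uncertainty).** *For the data of this section, the following hold.*

*(a) If $\rho\le\zeta$ and $\ell\le N^{1/3}$, every test satisfies*
$$\alpha(N)+\beta(N)\ \ge\ 1-C\left(\frac{\theta(p_c+2\zeta)\,\rho^2\ell^2}{\log N}\right)^{1/2}-o(1).$$

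*(b) Let $z$ be any assignment of positions computed from the data. Under $P_0$, the expected number of pixels with $|z(s)-g(s/N)|\le\eta$ for some symmetry $g$ is at most $(32\eta^2+o(1))N^2$.*

**Proof.** (a) We first show that the lists add nothing to $Z$. Condition on $Z$, and consider a class with $n\ge c_\zeta N^2$ blocks, of which $k\le\ell^2$ meet $Q$. Relative to the null law of the class, these $k$ contents have densities with second moment at most $1+\kappa$, where $\kappa=O(1)$.

List the $n$ contents in random order. Let $H$ be the size of the intersection of two independent uniform $k$-subsets of $\{1,\dots,n\}$. By Cauchy–Schwarz, the likelihood ratio of the list has second moment at most
$$E(1+\kappa)^H\le\exp(\kappa k^2/n)=1+o(1).$$
There are finitely many classes. Up to $o(1)$ in total variation, the conditional law of the lists is therefore the same under $P_Q$ and $P_0$. It suffices to treat tests based on $Z$.

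Choose $N$ squares $Q_j$ that meet disjoint sets of blocks, and let $L_j$ be their likelihood ratios for $Z$. The blocks are conditionally independent given $Z$, so $E_0L_iL_j=1$ for $i\ne j$. Since $x\log x\ge-1$, property 5 and Markov's inequality give
$$P_{Q_j}(L_j>\sqrt N)\le\lambda:=\frac{C\vartheta\rho^2\ell^2+O(1)}{\log N}.$$
Put $L'=N^{-1}\sum_jL_j\mathbf 1\{L_j\le\sqrt N\}$. Then $E_0L'\ge1-\lambda$ and $E_0L'^2\le1+N^{-1/2}$. The total variation distance between the null law of $Z$ and the mixture of its alternative laws is at most
$$E_0|1-L'|\le(2\lambda+N^{-1/2})^{1/2}.$$

(b) Given $Z$ and the lists, each content lies in a uniformly chosen block of its class. By property 3, that block meets the union of eight prescribed squares of side $2\eta N$ with probability at most $32\eta^2+o(1)$. The remaining pixels contribute at most $(C\vartheta+o(1))N^2$. Let $\zeta\downarrow0$ and use (P5). ∎

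**Remark.** Taking $\zeta=\rho$ gives
$$K(\rho)\ge \frac{c}{\rho^2\,\theta(p_c+2\rho)}\ge c\,\rho^{-2-c}.$$
If instead $\rho\to0$ with $N$ and $\ell\le N^{1/3}$, every test is powerless when $\rho^2\ell^2=O(\log N)$, however large the implied constant.

## 6. Multiple testing with two colours

Clusters are selected by their values, so a sum over a cluster is biased. We remove this bias by conditioning.

Partition $\mathbb R$ into two or three intervals, with bounded cut points and lengths bounded below. The *colouring* tells which interval contains each $Y(s)$. Put $\psi(y)=1$ if $y$ exceeds the null conditional median of its interval, and $\psi(y)=-1$ otherwise. Let $\mathcal F$ be a family of at most $N^4$ sets determined by the colouring. We reject $\mathbf H_0$ if
$$\sum_{s\in S}\psi(Y(s))\ge\sqrt{10|S|\log N}\qquad\text{for some }S\in\mathcal F .$$

**Lemma 4.** *This test has $\alpha(N)\le1/N$. For $\rho\le1$ it is consistent if, with probability tending to one uniformly in $Q$, some $S\in\mathcal F$ satisfies $|S|\le2|S\cap Q|$ and $\rho^2|S|\ge C\log N$.*

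**Proof.** Given the colouring, the $\psi(Y(s))$ are independent. They are fair signs under $P_0$, so Hoeffding's inequality gives the level. On $Q$, the conditional law is tilted by $e^{\rho y}$. The derivative in $\rho$ of the conditional mean of $\psi$ is the conditional covariance of $\psi(Y)$ and $Y$. This is positive, and bounded below by compactness. The sum over $S$ therefore has mean at least $c\rho|S|$ and variance at most $|S|$. Apply Chebyshev's inequality. ∎

**Definition 5 (Shapes).** On $\mathcal G_6$, a *black shape at level $t$* is a connected set $S$ with connected nonempty complement, such that $Y\ge t$ on its inner boundary and $Y<t$ on its outer boundary. A *shape* is a black shape or the complement of one.

Interpolate $Y$ linearly on each triangle. At a level that is not a pixel value, the shapes are exactly the sets of pixels on one side of a level curve. There are at most $3N^2$ such curves.

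We use the theorem of Carr, Snoeyink and Axen (2003) in the following form. On a triangulated disc with distinct vertex values, the merge trees of the superlevel and sublevel sets determine the contour tree, with all vertices included. The two merge trees are our records. Each level curve corresponds to a point on an edge of the contour tree, and deleting that edge separates the pixels on its two sides. So **the two records determine the values inside every shape**.

**Theorem 3 (Consistency).** *There is $\rho_0>0$ such that the following hold.*

*(a) Let $\rho\le\rho_0$, possibly depending on $N$. A consistent test based on both records exists on $\mathcal G_4$ if $\rho^2\ell^2\ge C\log N$, and on $\mathcal G_6$ if $\rho^2\ell^2/\log N\to\infty$. The picture may be arbitrary outside $Q$.*

*(b) With both records on $\mathcal G_6$, we have $K(\rho)=4\rho^{-2}$ for every $\rho>0$.*

*(c) With the black record on any of the three lattices, $K(\rho)\le C\rho^{-2}/\theta(p_c+\rho/C)$ for $\rho\le\rho_0$. On $\mathcal G_6$, the black record has $K(\rho)=\rho^{-77/36+o(1)}$ as $\rho\downarrow0$.*

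**Proof.** (a) On $\mathcal G_4$, cut $\mathbb R$ at $\pm t$, where $P(\varepsilon\le t)=q$. Use only the links that come from $\{Y\ge-t\}$ and $\{Y\le t\}$, and let $\mathcal F$ consist of the balls of this graph.

For small $\rho$, the firm edges of the shifted field still satisfy the hypothesis of Lemma 5 in Section 7, because that hypothesis involves boundedly many pixels. Apply the lemma to the square of side $m=c'\ell$ at the centre of $Q$. Its short horizontal crossings, together with one short vertical crossing, contain $cm^2$ pixels within link distance $Cm$ of each other. For small $c'$, the corresponding ball lies in $Q$, and Lemma 4 applies.

On $\mathcal G_6$, cut at $\rho$ and let $\mathcal F$ be the shapes at that level. Inside $Q$ the colouring is critical percolation. By (P4), with probability close to one when $c'$ is small, $Q$ contains a black circuit around a white circuit around its central square of side $c'\ell$. Remove the cluster of the black circuit. The component containing the white circuit is a shape inside $Q$ with at least $(c'\ell)^2$ pixels. Let $c'\to0$ slowly and apply Lemma 4.

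(b) Let $\ell^2\sim K\log N$ with $K>4\rho^{-2}$, and fix a small $\delta>0$. Reject if there are black shapes $S'\subset S$, at levels $\rho-\delta$ and $\delta$ respectively, such that
$$(1-\delta)\ell^2\le|S'|\le|S|\le(1+\delta)\ell^2,\qquad \sum_{s\in S}\Big(\rho Y(s)-\frac{\rho^2}2\Big)\ge(1-\delta)\frac{\rho^2\ell^2}2 .$$

Under $P_Q$, black is supercritical in $Q$ and subcritical outside $Q$ at both levels. By (P3), with probability tending to one $Q$ contains a circuit at level $\rho-\delta$ that runs within $\sqrt\ell$ of its boundary. By (P2), its cluster at level $\delta$ stays within $\sqrt\ell$ of $Q$. Fill the holes of its clusters at the two levels. The resulting shapes differ from $Q$ only within a fixed strip of $O(\ell^{3/2})$ pixels. The test therefore rejects, by the law of large numbers.

For the level, fix a connected set $S$ with connected complement, and let $E_S$ be the event that $S$ causes rejection. Let $P_S$ be the law of $\rho\mathbf 1_S+\varepsilon$. A change of measure gives
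$$P_0(E_S)\le e^{-(1-\delta)\rho^2\ell^2/2}P_S(E_S).$$

Let $m(S)\le14\ell^2$ be the total size of the inner and outer boundaries of $S$. On $E_S$, all outer boundary pixels have $Y<\delta$. An inner boundary pixel of $S$ that belongs to $S'$ is on the inner boundary of $S'$. So all but $2\delta\ell^2$ inner boundary pixels have $Y\ge\rho-\delta$. Under $P_S$, each of these conditions has probability at most $1/2+\delta$. Summing over the exceptional pixels gives
$$P_S(E_S)\le2^{-m(S)}\exp\big(C\delta\log(1/\delta)\,\ell^2\big).$$

The sum $\sum_S2^{-m(S)}$ is at most the expected number of black shapes in a fair colouring, hence at most $3N^2$. Thus $\alpha(N)\to0$ for small $\delta$. The reverse inequality for $K(\rho)$ was recalled in Section 3.

(c) Let $P(\varepsilon\ge t_c)=p_c$. Cut at $t_c+\rho/2$, and let $\mathcal F$ be the black clusters at that level. By (P3), with probability tending to one some cluster has at least $\theta(p_c+\rho/C)\ell^2/2$ pixels in $Q$. By (P2), it has $O_P(\ell)$ pixels outside $Q$. Lemma 4 gives the bound. The exponent follows from Theorem 2 and (P5). ∎

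**Remark.** Theorem 1 gives no rate of reconstruction. We also do not know whether the two records on $\mathcal G_6$ determine the picture.

**Appendix.**

## 7. Some facts about the graph of links

### 7.1. Crossings

**Lemma 5.** *There is an absolute $\delta_0>0$ with the following property. Suppose that the state of each edge of $\mathcal G_4$ depends on independent variables within distance $2M$. Suppose also that every $3M\times M$ or $M\times3M$ rectangle is crossed lengthwise with probability at least $1-\delta_0$. Then, with probability at least $1-Ce^{-cm}$, a rectangle with sides between $m$ and $10m$ has $cm$ disjoint open crossings of length at most $Cm$ in each direction.*

**Proof.** Tile the plane by $M\times M$ blocks. Call a block good if an open circuit surrounds it within the concentric square of side $3M$. This has probability at least $1-4\delta_0$, and the circuits of 4-adjacent good blocks intersect.

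Suppose that a rectangle of blocks, of width $n$, has fewer than $n/2$ disjoint good crossings. By Menger's theorem and planar duality, some transverse 8-path then has fewer than $n/2$ good blocks. Lemma 1 makes this exponentially unlikely.

Apply this to a rectangle of blocks slightly longer and narrower than the given one. Keeping every third good crossing yields $cm$ disjoint open crossings. Their total length is at most the area, so half of them have length at most $Cm$. ∎

By Lemma 2, fix $M$ so that the firm crossing probability exceeds $1-\delta_0/2$.

Extend $f$ to a uniformly continuous function on the plane, and extend the noise to $\mathbb Z^2$. Since the noise has no atoms, for every fixed $r$,
$$\sup_xP\big(Y\text{ and }\varepsilon\text{ order }B_r(x)\text{ differently}\big)\to0 .\tag{1}$$
Consider the firm edges for which the two orders agree within distance $2M$. For large $N$, they satisfy Lemma 5. Such an edge inside the screen is a link for $Y$, since restricting a small cluster to the screen only makes it smaller.

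We also use the graph of links of $\varepsilon$ on all of $\mathbb Z^2$. Its law does not depend on $F$. The next proof shows that it has a unique infinite component $\mathcal K_\infty$.

In either graph, let $\tilde x$ be the nearest point to $x$ in the distinguished component, with translation-invariant tie-breaking. Put $D(x,y)=d(\tilde x,\tilde y)$, and write $D_N$ and $D_\infty$ for the two versions.

**Lemma 6.** *For any $x,y$ and $m\ge1$, the following hold outside an event of probability $Ce^{-cm}+CN^{-10}$, where the last term is absent in the infinite graph:*

- *$|\tilde x-x|\le2m$;*
- *every component that meets $B_m(x)$ and leaves $B_{2m}(x)$ is the distinguished one;*
- *$D(x,y)\le C(|x-y|+m^2)$.*

**Proof.** For $k\le N/40$, intersect the four strips of $B_{2k}(x)\setminus B_k(x)$ with the screen. Keep those of full width, and take a short lengthwise crossing of each. Their union is a connected *frame* of size $O(k)$. Every lattice path from $B_k(x)$ to the outside of $B_{2k}(x)$ meets it. A path of links between these sets comes within one link of it, because links come from connected clusters.

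A short crossing of a $k\times6k$ rectangle with corner $x$ joins the frames at scales $k$ and $2k$. If $|x-y|\le k$, it also joins them to the frame of $y$ at scale $2k$. Frames of the largest scale around arbitrary points are joined by boundedly many such steps. By Lemma 5, the crossings needed at scales $m,2m,4m,\dots$ all exist except with probability $Ce^{-cm}$.

Taking $m=\lceil\log^2N\rceil$ around every pixel shows that only one component has diameter exceeding $C\log^2N$, and that it is the largest. In the infinite graph, the same construction gives a unique infinite component. This proves the first two assertions.

For the third, $\tilde x$ reaches the frame at scale $2m$ within $Cm^2$ steps. Climbing the frames until they join those of $y$ costs $C(m+|x-y|)$. Scales $m$ comparable to $N$ follow from the case $m=\lceil\log^2N\rceil$. ∎

### 7.2. The proof of Proposition 1

**(i) The norm.** By Lemma 6 and the subadditive ergodic theorem, $D_\infty(0,nz)/n$ converges to a constant $\mu(z)$ for each $z\in\mathbb Z^2$. This function is homogeneous, subadditive, and at least $|z|/M$, so it extends to a norm. Applying the convergence on a grid of mesh $\eta R$, and Lemma 6 between grid points, gives
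$$R^{-1}\max_{x,y\in B_R(0)}|D_\infty(x,y)-\mu(x-y)|\to0\quad\text{in probability}.\tag{2}$$

**(ii) Local comparison.** By Lemma 6, membership in the distinguished component is determined in a bounded box, up to an arbitrarily small probability. So are the distances $D(x,y)$ for bounded $|x-y|$. Hence (1) gives, for fixed $R$,
$$P(x\in\mathcal K\triangle\mathcal K_\infty)\to0,\qquad P\big(D_N(x,y)\ne D_\infty(x,y)\big)\to0,\tag{3}$$
uniformly over $|x-y|\le2R$ with $x$ at distance at least $\sqrt N$ from the boundary.

The ergodic theorem now gives the limit of the empirical measure, with
$$\nu(\cdot)=P(0\in\mathcal K_\infty,\ \varepsilon(0)\in\cdot).$$
This measure is nonzero. It is symmetric because $\varepsilon$ and $-\varepsilon$ have the same links.

**(iii) The upper bound.** Fix $\eta>0$ and interior points $u,v$ of the unit square. Divide the segment from $Nu$ to $Nv$ into steps of length about $R$, with endpoints $x_i$ rounded to the lattice. Lemma 6 gives uniform integrability. By (2) and (3), for large $R$ and then large $N$,
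$$E\big(D_N(x_i,x_{i+1})-\mu(x_i-x_{i+1})\big)_+\le\eta R .$$
Sum these bounds and apply Markov's inequality. Since $\eta$ is arbitrary, the distance between the endpoints is at most $N\mu(u-v)+o_P(N)$. A finite grid and Lemma 6 with $m=\lceil\log^2N\rceil$ make this uniform over all pairs.

**(iv) The lower bound.** Tile by boxes of side $R>10M$. Call a box *perfect* if two conditions hold on the concentric box of side $5R$. First, the two graphs of links agree there. Second, every path of links there with endpoints $|x'-y'|\ge R$ has length at least $(1-\eta)\mu(x'-y')$. Boxes whose enlargement comes within $2M$ of the exterior of the screen are perfect by convention.

By (1), (2) and Lemma 6, the probability of being imperfect is as small as we wish for large $R$ and then large $N$. So Lemma 1 applies.

Take a path of $n\le CN$ links from $x$ to $y$ that stays $10R$ away from the boundary. From a point in a perfect box, follow it until its displacement first reaches $R$. From a point in an imperfect box, skip to the step after its last visit to that box. If it visits $I$ imperfect boxes, this decomposition gives
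$$\mu(x-y)\le n/(1-\eta)+CR(I+1).$$

The visited boxes form an 8-connected set of size at most $CN/R$. Enlarge this set if necessary to size at least $N/R$. By Lemma 1, with probability tending to one, $I\le C\eta N/R$ for all such paths. Thus $n\ge\mu(x-y)-C\eta N$.

Apply this to a shortest path. If that path approaches the boundary, apply it to the part before the first approach. This gives the two terms of the minimum. ∎

## 8. Exchangeable blocks

We prove Lemma 3 for both records on $\mathcal G_8$. The simpler case of one record is treated at the end.

Choose $\tau$ with $P(\varepsilon\ge\tau)=p_c+\zeta$, and take $\zeta_0$ so that $p_c+2\zeta_0<1/2$. Under all laws considered, each of the events $Y(s)\ge\tau$ and $Y(s)\le-\tau$ has probability between $p_c+\zeta/2$ and $p_c+2\zeta$.

### 8.1. Ponds

Tile $\mathbb Z^2$ by blocks of side $R$, and put $r=\lfloor\sqrt R\rfloor$. In this subsection, clusters are taken within one block $B$. The *depth* of a pixel is its distance from the complement of $B$.

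Call $B$ *good* if there are clusters $G_+$ of $\{Y\ge\tau\}$ and $G_-$ of $\{Y\le-\tau\}$ that each contain a surrounding circuit in every annulus $B_r(x)\setminus B_{r/2}(x)\subset B$. These clusters are unique by (P6). Call a good block *attached* if both belong to infinite clusters of their level sets in $\mathbb Z^2$. By (P3), a block is attached with probability tending to one as $R\to\infty$, uniformly over our laws.

In a good block, a *black pond* is a maximal black cluster disjoint from $G_+$. Its *outlet* is its highest neighbour. A black pond has no neighbour in $G_+$, since otherwise it would be part of $G_+$. By maximality, its outlet has value below $\tau$, and at that level the pond joins $G_+$. In particular, its outlet lies in no black pond. White ponds and their outlets are defined symmetrically.

An *extended pond* is a pond together with its outlet. Join two pixels if they lie in a common extended pond, and call the resulting components *groups*.

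**Lemma 7.** *A group containing a pixel $x$ of depth at least $10r$ lies in $B_{5r}(x)$.*

**Proof.** By goodness and (P6), a pond $P$ containing a pixel of depth at least $2r$ has diameter at most $2r$. Its neighbours contain a surrounding 4-circuit $\gamma(P)$. The outlet lies on $\gamma(P)$, because the cluster crosses that circuit at the level of the outlet.

Two extended ponds of the same colour can meet only at a common outlet. Suppose that a black pond $P$ and a white pond $P'$ have distinct outlets $o,o'$, and that their extensions share a pixel $y$. Then $Y(o)\le Y(y)\le Y(o')$, so $Y(o)<Y(o')$. Values on $\gamma(P)$ are at most $Y(o)$, and those on $\gamma(P')$ are at least $Y(o')$. The circuits are therefore disjoint, and hence nested.

Suppose that $\gamma(P)$ is the inner one. The connected set $P'\cup\{o'\}$ contains $y$ and $o'$, so it meets $\gamma(P)$. All of $\gamma(P)$ has values below $Y(o')$, so $\gamma(P)\subset P'$. Thus the outer pond contains the outlet of the inner pond. The other case is symmetric.

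Define the successor of a pond as the pond containing its outlet, if there is one. By the preceding argument, successive circuits strictly surround each other. Starting at depth at least $5r$, this chain stays within distance $2r+2$ of its starting pond and ends at an outlet that lies in no pond.

Overlapping extended ponds either share their outlet, or one is the successor of the other. So they have the same final outlet. Induction along overlaps keeps the group within $4r+4$ of $x$. ∎

Let $\hat G_\pm$ consist of $G_\pm$ and all pixels surrounded by its 4-circuits. Define
$$W=\hat G_+\cup\hat G_-\cup\bigcup\{\text{groups containing a pixel of depth less than }10r\}.$$
The pixels of $B\setminus W$ are the *free* pixels.

The set $W$ is a union of groups. To see this, let $X$ be an extended pond at depth at least $10r$ that meets $\hat G_+$. If $X$ avoids $G_+$, it stays inside one of its 4-circuits. Otherwise $X$ is white, and its outlet has value at least $\tau$. Its circuit then lies in $\{Y\ge\tau\}$ and meets the large cluster $G_+$, so it lies in $G_+$. In both cases $X\subset\hat G_+$. The same argument applies to $\hat G_-$.

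### 8.2. Reading few pixels

We can find $W$ by the following procedure. Read all pixels of depth less than $25r$. Explore the clusters of $\{Y\ge\tau\}$ and $\{Y\le-\tau\}$ that meet them, including their neighbours. This decides whether the block is good. If it is not, read the whole block. If it is, read $\hat G_+\cup\hat G_-$.

A pond through a pixel $x$ of depth at least $2r$ is determined by $G_\pm$ and the values in $B_{r+1}(x)$. By Lemma 7, the values read therefore determine $W$. They include $W$ and all its neighbours.

Let $\pi_r$ be the probability of an open path from the origin to distance $r$ at parameter $p_c+2\zeta$, so that $\pi_r\downarrow\vartheta$. Consider a pixel $x$ of depth at least $30r$ in a good block. It is read in the exploration with probability at most $18\pi_r$.

Otherwise it is read only if a 4-circuit of $G_\pm$ surrounds it. Let $k$ be the greatest distance from $x$ to that circuit. Both level sets are uniformly subcritical on $\mathcal G_4$, so such a circuit exists with probability at most $Ce^{-ck}$. If $k<r$, there must also be a path of the same colour from distance $k+1$ to distance $2r$, outside $B_k(x)$. This event is independent of the circuit and has probability at most $Ck\pi_r$.

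Sum over $k$, and fix $R$ large. The expected fraction of a block that is read is then at most $C\vartheta$, even if we read unattached blocks completely.

### 8.3. The proof of Lemma 3

Divide $\mathbb R$ into finitely many intervals, called *bins*, with $\pm\tau$ among the cut points. Let each have null probability at most $\delta$, where $\delta$ will be small in terms of $R$ and $\zeta$. Call a block *regular* if its values lie in distinct bins.

A block is *exchangeable* if it is attached, regular, and inside the screen at distance at least $\sqrt N$ from the boundary. Its *class* consists of the pixels read in Section 8.2, together with their bins. Let $Z$ give the class and $Y|_W$ for every exchangeable block, and all values in every other block. This is property 1.

**Property 2.** On a regular block, the reading procedure and $W$ depend only on the bins. Given the class and $Y|_W$, the content is subject to two restrictions. Its read pixels must lie in their prescribed bins, and all bins in the block must be distinct. These restrictions depend only on the class.

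Attachment is decided by the clusters at levels $\pm\tau$ that meet block boundaries. These have been read, and the classes determine them. So attachment places no further restriction on the contents.

**Property 3.** Discard classes that have null probability zero of occurring in an attached block. They do not occur under $P_Q$ either, by absolute continuity. For the remaining classes, the ergodic theorem gives the claim under $P_0$.

By (P3), with probability tending to one, circuits of both level sets surround $Q$ within distance $\sqrt N$. Adding $\rho\mathbf 1_Q$ then leaves attachment outside these circuits unchanged. This gives the claim under $P_Q$.

**Property 4.** With probability tending to one, the boundary strip of width $\sqrt N$ contains a surrounding circuit of each level set. On this event, the clusters $G_+$ of all exchangeable blocks belong to one black cluster of the screen at level $\tau$. The same holds for $G_-$.

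At a threshold $t$, each black pixel of an exchangeable block is in one of three situations:

1. It lies in a pond whose outlet is below $t$. Its cluster in the block stays in that pond.
2. We have $t\ge\tau$, and its cluster in the block lies in $G_+$.
3. We have $t<\tau$, and it is connected to $G_+$.

The ponds in $W$ are determined by the class, which gives the order on $W$ and its neighbours. Their outlets lie in $W$. All block boundaries lie in $W$ as well. So $Z$ determines the partition into black clusters of all pixels outside the contents, at every threshold.

A free pixel is in situation 1 or 3. In situation 1, its pond and outlet are free, so its cluster is determined by the class and the content. In situation 3, it belongs to the common cluster containing all the sets $G_+$. Neither description depends on which block of the class holds the content. The white record is treated in the same way.

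**Property 5.** Reveal all values outside $Q$, and run the reading procedure in every block. Then read completely each block that is unattached or has two read values in one bin. For small $\delta$, the expected number of pixels of $Q$ read is at most $C\vartheta(\ell+2R)^2$.

These queries are adaptive. By the chain rule, their relative entropy is $\rho^2/2$ times that expected number; compare Dewan and Muirhead (2021).

In each remaining block meeting $Q$, reveal whether it is regular, and read it completely if it is not. All this determines $Z$. Given the earlier queries, let $E$ be the event of irregularity, and let $L$ be the likelihood ratio of the unread pixels of the block. We have $P_0(E)\le R^4\delta\le1/2$ and $E_0(L-1)^4\le C_R\rho^4$. The relative entropy of this last observation is at most its $\chi^2$ divergence,
$$E_0[(L-1)^2;E]+\frac{(E_0[L-1;E])^2}{P_0(E^c)}\le C_R\rho^2\sqrt\delta .$$
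Take $\delta$ so small that this is at most $\vartheta\rho^2$. Summing over the blocks meeting $Q$ gives the entropy bound. The bound on pixels outside the contents follows from Section 8.2, since irregular blocks are rare and the boundary strip has $o(N^2)$ pixels.

**One record.** On any of the three lattices, use only $G_+$ and black ponds, and replace $\hat G_+$ by $G_+$. A group is now a single pixel or a union of extended ponds with one common outlet. Lemma 7 is then immediate, and no extended pond meets $G_+$. No 4-circuits need to be filled, so the condition $p_c+2\zeta_0<1/2$ is unnecessary. The rest of the proof is unchanged. ∎
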